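# The Length of Term-based Proofs of Diagrammatic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term-based certificate of diagrammatic equivalence rewrites one term into another with the coherence equations. We determine the worst-case length of such certificates up to logarithmic factors. In every free PRO, states and effects included, equivalent terms of size $n$ are joined by $O(n\log n)$ steps. In every free PROP with generators of bounded arity, $O(n\log^3 n)$ steps suffice. Conversely, $\Omega(n\log n)$ steps can be necessary in every free PROP, and in every free PRO with a non-scalar generator. We then add finitely many equations, and consider terms of size $n$ that are joined by $n$ rewrites of diagrams. In a PRO without states, or without effects, they are joined by $O(n\log n)$ rewrites of terms. In contrast, we give a finitely presented PRO that requires $\Omega(n^2)$ rewrites, and a PROP with a single equation that requires $\Omega(n^2/\log n)$. Both separations are optimal up to logarithmic factors.

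## 1 Introduction

String diagrams describe processes as boxes joined by wires, and are the usual notation for quantum circuits. On paper, a diagram is deformed at no cost. A proof checker, however, holds a *term*, built from generators by sequential and parallel composition. Each deformation must then be justified by the coherence equations of PROs or, if wires may cross, of PROPs.

Cailler, Delorme, Perdrix and Tourret [4] propose to certify circuit equivalences in this way, and ask how a term can be rewritten into an equivalent one. They give terminating and confluent systems for state-and-effect-free PROs and for permutations. Whether the approach scales depends on a further question, which does not refer to any strategy: *how many steps are needed?*

The first system of [4] moves one gate past another, so it takes $n(n-1)/2$ steps to reverse the order of $n$ parallel gates. Yet the coherence equations apply to arbitrary subterms. For instance,
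$$(u_1;u_2)\otimes(v_1;v_2)=(u_1\otimes v_1);(u_2\otimes v_2)$$
moves all of $v_1$ past all of $u_2$ at once. This paper measures what such steps can achieve.

**Contributions.** We study two problems for terms of size $n$. In the first, the terms denote the same diagram. In the second, their diagrams are joined by $n$ applications of equations from a fixed finite set. The table gives the worst-case number of term rewriting steps.

| | Same diagram | $n$ diagram rewrites |
|---|---|---|
| PROs without states, or without effects | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| Arbitrary PROs | $\Theta(n\log n)$ | $\Omega(n^2)$, $O(n^2\log n)$ |
| PROPs of bounded arity | $\Omega(n\log n)$, $O(n\log^3 n)$ | $\Omega(n^2/\log n)$, $O(n^2\log^3 n)$ |

The upper bounds hold throughout each class and do not depend on the number of wires. The $n\log n$ lower bounds hold in every free PROP, and in every free PRO with a non-scalar generator. The two larger lower bounds hold for explicit finite presentations. Thus a single deformation always has a quasi-linear certificate in these classes, but a long proof may have to pay almost linearly for each of its steps. The lower bounds concern sequences of rewrites, and do not cover proofs by reflection or proofs that reuse lemmas.

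**Related Work.** Joyal and Street [9] identified the coherence equations with deformation of diagrams. The closest quantitative result is due to Delpeuch and Vicary [7]. They normalize boundary-connected planar diagrams with $O(n^3)$ exchanges of adjacent boxes, show that spirals attain this bound, and decide equivalence through planar maps. We borrow their spirals and their use of maps. Sleator, Tarjan and Thurston [13] proved a tight $n\log n$ bound for one associative and commutative operation, and Section 5 adapts their counting method. We know of no earlier quasi-linear bound for the coherence equations of PROs or PROPs.

Rewriting modulo the equations of PROPs is convex rewriting of hypergraphs [3], which TensorRocq [6] verifies by reflection. Pous [11] gives a normalizing tactic for monoidal categories, and the benchmarks of [5] show that general-purpose provers have difficulty with coherence. Our proofs also use splay trees [12], an idea from the dynamic ordering of planar $st$-graphs [14], and an elimination of states and effects modelled on the saturation of faces in upward drawings [2].

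**Outline of the Paper.** Section 2 fixes the syntax and the cost model. Sections 3 and 4 prove the upper bounds for free PROs and free PROPs, and Section 5 proves the lower bounds. Section 6 treats additional equations, and Section 7 concludes.

## 2 Background

### 2.1 Terms and their Port Graphs

We use the syntax of [4]. Each generator $g\in\Sigma$ has $\mathrm{dom}(g)$ inputs and $\mathrm{cod}(g)$ outputs. *PRO terms* are built from the generators and the identities $\mathrm{id}_n$ by forming $u\otimes v$, and $u;v$ when $\mathrm{cod}(u)=\mathrm{dom}(v)$. *PROP terms* may also contain the swaps $\sigma_{n,m}:n+m\to m+n$. Diagrams are read from left to right, and $u\otimes v$ has $u$ above $v$. The *size* $|t|$ is the number of nodes of the syntax tree. In particular, $\mathrm{id}_n$ and $\sigma_{n,m}$ have size 1.

A generator is a *state* if it has no input, an *effect* if it has no output, and a *scalar* if it is both. A state or effect is *proper* if it is not a scalar. We say that $\Sigma$ has *bounded arity* if $\mathrm{dom}+\mathrm{cod}$ is bounded on $\Sigma$.

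The *boxes* of a term are its occurrences of generators. Its *port graph* records the generator of each box and the two ends of each wire. An end is a port of a box or a position on the boundary, and swaps merely cross wires. Port graphs are compared up to a renaming of boxes.

### 2.2 Derivations

The coherence equations of PROs are (1)–(6), and those of PROPs are (1)–(10). In (1) and (9), $t$ has type $n\to m$.

1. $\mathrm{id}_n;t=t=t;\mathrm{id}_m$
2. $(t;u);v=t;(u;v)$
3. $(t\otimes u)\otimes v=t\otimes(u\otimes v)$
4. $\mathrm{id}_{n+m}=\mathrm{id}_n\otimes\mathrm{id}_m$
5. $t\otimes\mathrm{id}_0=t=\mathrm{id}_0\otimes t$
6. $(u_1;u_2)\otimes(v_1;v_2)=(u_1\otimes v_1);(u_2\otimes v_2)$
7. $\sigma_{n,0}=\mathrm{id}_n=\sigma_{0,n}$
8. $\sigma_{n,m};\sigma_{m,n}=\mathrm{id}_{n+m}$
9. $(t\otimes\mathrm{id}_k);\sigma_{m,k}=\sigma_{n,k};(\mathrm{id}_k\otimes t)$
10. $\sigma_{n+k,m+\ell}=(\mathrm{id}_n\otimes\sigma_{k,m}\otimes\mathrm{id}_\ell);(\sigma_{n,m}\otimes\sigma_{k,\ell});(\mathrm{id}_m\otimes\sigma_{n,\ell}\otimes\mathrm{id}_k)$

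A *step* applies one equation, in either direction, to one subterm, and must produce a well-typed term. A *derivation* is a sequence of steps, and two terms are *equivalent* if a derivation joins them. Each term variable of an equation occurs exactly once on each side. Hence a derivation induces a bijection between boxes, which preserves the port graph.

Given a finite set $\mathcal E$ of equations between terms, an *$\mathcal E$-step* replaces a subterm equal to one side of an equation by the other side. A *proof* is a sequence of coherence steps and $\mathcal E$-steps. Its *length* counts all of them, and its *diagrammatic length* counts only the $\mathcal E$-steps.

### 2.3 Notations

We write $\log n$ for $\log_2\max(n,2)$, and $t\approx t'$ when $O(1)$ steps join $t$ and $t'$. We use the next lemma constantly.

**Lemma 1.** *Fix an identity between two expressions in morphism variables and object variables that holds in all strict monoidal categories (for PROPs, in all symmetric ones). Then its instances have derivations of bounded length.*

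*Proof.* Each axiom of these categories takes a bounded number of steps. The hexagon laws are cases of (10), simplified by (7), and naturality in the second argument follows from (8) and (9). Now instantiate one fixed proof of the identity. ∎

In particular, by Mac Lane's theorem [10], two expressions of bounded size that permute a bounded number of registers in the same way are $O(1)$ steps apart.

A *layer* is a term $L^k_\ell(g)=\mathrm{id}_k\otimes(g\otimes\mathrm{id}_\ell)$, where $g$ is a generator or a swap. It has *upper width* $k$ and *lower width* $\ell$. A *word* is a composable sequence of layers, read as a right-associated term, or as an identity if it is empty. Its *levels* are the lists of wires before, between and after its layers. The word $w^{k,\ell}$ is obtained from $w$ by adding $k$ to all upper widths and $\ell$ to all lower widths.

The *flattening* $\flat(t)$ is the word defined as follows. The word $\flat(\mathrm{id}_n)$ is empty, $\flat(g)=L^0_0(g)$, and
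$$\flat(u;v)=\flat(u)\,\flat(v),\qquad \flat(u\otimes v)=\flat(u)^{0,\mathrm{dom}(v)}\,\flat(v)^{\mathrm{cod}(u),0}.$$

**Lemma 2.** *The terms $t$ and $\flat(t)$ are joined by $O(|t|)$ steps.*

*Proof.* Start from $\mathrm{id}_0\otimes(t\otimes\mathrm{id}_0)$ and push the two identities towards the leaves, at a cost of $O(1)$ per node. Then delete the identity factors and reassociate, which takes linearly many steps. ∎

## 3 Term Rewriting in an Arbitrary PRO

In this section $\Sigma$ is arbitrary and terms contain no swap. We introduce a move on words that costs $O(\log n)$ steps on average, and show that $O(n)$ such moves always suffice.

### 3.1 Block Exchanges

**Definition 3 (block exchange).** Let $u:d'\to d$ and $v:c\to c'$ be words. A *block exchange* replaces a factor $u^{c,0}\,v^{0,d}$ of a word by $v^{0,d'}\,u^{c',0}$, or conversely. It is *simple* if $u$ and $v$ are single layers.

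A block exchange is a sequence of simple ones, one for each pair of a layer of $u$ and a layer of $v$. Equations (1)–(5) leave the flattening of a term unchanged, and (6) changes it by one block exchange. The following lemma is an amortized converse.

**Lemma 4.** *Let $w_0,\dots,w_q$ be words of at most $N$ layers. Suppose that each is obtained from the previous one by a block exchange, or by replacing a factor $\flat(L)^{k,\ell}$ with $\flat(R)^{k,\ell}$, where $L$ and $R$ are the sides of an equation in a fixed finite set $\mathcal E$. Then $w_0$ and $w_q$ are joined by $O((N+q)\log N)$ coherence steps and one $\mathcal E$-step per replacement.*

*Proof.* Write a non-empty word as $w=z^{k,\ell}$ with $k$ and $\ell$ maximal. To a bracketing $\tau$ of $w$ we associate the term
$$[\tau]=\mathrm{id}_k\otimes(\langle\tau\rangle\otimes\mathrm{id}_\ell).$$
Here $\langle\tau\rangle$ is the generator if $w$ has one layer. Otherwise $\langle\tau\rangle=[\zeta_1];[\zeta_2]$, where $\zeta_1,\zeta_2$ are the two halves of the same bracketing of $z$. Notice that $\langle\tau\rangle$ does not depend on $k$ and $\ell$.

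If $\tau$ has halves $\tau_1,\tau_2$, distributing and merging identities gives $[\tau]\approx[\tau_1];[\tau_2]$. So splitting a tree at its root, joining two trees, and rotating at the root all cost $O(1)$. Every subtree appears in $[\tau]$ as a term of the same form, so any rotation costs $O(1)$. Passing between $w$ and $[\tau]$ costs $O(N)$.

The internal nodes of $\tau$ are the cuts between consecutive layers. Let $\Phi$ be the sum, over these nodes, of the binary logarithm of the number of internal nodes in their subtree. By the access lemma for splay trees [12], any node can be brought to the root by $r$ rotations with $r+\Delta\Phi\le 3\log N+1$. Splitting at the root does not increase $\Phi$, and joining increases it by at most $\log N$.

To perform a move, split the tree at the ends of the factors concerned, of which there are at most three. A block exchange now costs $O(1)$ by Lemma 1, since the terms $\langle\tau\rangle$ of the two factors are only moved. A replacement concerns a piece of bounded size, so it costs one $\mathcal E$-step and, by Lemma 2, $O(1)$ coherence steps. Finally, join the pieces. Each move has amortized cost $O(\log N)$, and $0\le\Phi\le N\log N$. ∎

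### 3.2 Normal Form in the Absence of States

**Definition 5 (sorted word).** Two consecutive layers $L^k_\ell(g)\,L^{k'}_{\ell'}(h)$ form a *descent* if $k'+\mathrm{dom}(h)\le k$. A word is *sorted* if it has no descent.

This is the normal form of [4]. A descent is a place where a simple block exchange can bring $h$ before $g$, with $h$ above $g$.

Suppose that a word has no state. Its port graph then defines an ordered tree. The children of the root are the input wires. The children of a box are its output wires. Each box is the child of its *last* input wire. Let $\prec$ be the preorder of this tree. A *run* is a factor whose boxes are increasing for $\prec$ and consecutive among all boxes.

**Lemma 6.** *Let $w$ be a word without states.*

*(a) A box $g$ and the next box $h$ form a descent if and only if $h\prec g$. Hence a sorted word without states is determined by its port graph.*

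*(b) If $w$ is a concatenation of $r$ runs, then at most $r$ block exchanges sort it.*

*Proof.* (a) At each level, the wires are increasing for $\prec$ and none is an ancestor of another. Indeed, this holds at the first level, and a layer replaces its inputs by descendants of the last of them.

Consider the last input of $h$. If it is above the outputs of $g$, which is the definition of a descent, then $h\prec g$. If it is one of these outputs, or is below them, then $g\prec h$. So a sorted word lists its boxes in the order $\prec$. The position of each layer is that of its first input.

(b) Let $uv$ be a factor in which every box of $v$ precedes every box of $u$ for $\prec$, and let $c$ be the least upper width in $u$. By (a), the first layer of $v$ can be exchanged with the layers of $u$ one at a time, keeping its own upper width. So it acts within the first $c$ wires. After these exchanges, the least upper width in $u$ is the number of wires that those $c$ wires have become, and the argument repeats. Thus all of $v$ acts above $u$, and one block exchange swaps them. Insertion sort on the runs concludes. ∎

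As for planar $st$-graphs [14], a local change of the graph has a bounded effect on the order.

**Lemma 7.** *Let $w$ and $w'$ be words without states, with $w$ sorted. Suppose that their port graphs differ by the insertion and deletion of $O(1)$ boxes, ports and wires. Suppose also that their sequences of common boxes differ by a permutation of $O(1)$ pieces. Then $O(1)$ block exchanges sort $w'$.*

*Proof.* A depth-first traversal is a sequence of events "enter $x$" and "leave $x$". The successor of an event at $x$ is determined by the first child, the next sibling and the parent of $x$. These data differ between the two trees at $O(1)$ vertices. So, apart from $O(1)$ events, the first traversal splits into $O(1)$ segments that occur unchanged in the second. Therefore $w'$ consists of $O(1)$ runs, and Lemma 6(b) applies. ∎

### 3.3 States and Effects

Call a box *singular* if it is a state or an effect, and *regular* otherwise. We reduce the general case to the previous one by treating the spaces between wires as additional wires.

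**Definition 8 (thickening).** The *thickening* $\hat w$ of a word $w$ has, at each level, an additional wire above, between and below the wires of $w$. The additional wires are called *gaps*. For $g:p\to q$, the layer $L^k_\ell(g)$ becomes

- $L^{2k+1}_{2\ell+1}(\hat g)$ with $\hat g:2p-1\to 2q-1$, if $g$ is regular;
- $L^{2k}_{2\ell}(\hat g)$ with $\hat g:2p+1\to 2q+1$, if $g$ is singular.

The word $w$ is *tidy* if $\hat w$ is sorted.

The word $\hat w$ has no singular box. Erasing the gaps turns a block exchange of $\hat w$ into one of $w$, and the two results again correspond by thickening. So Lemmas 6 and 7, applied to thickenings, bound the number of block exchanges needed to make a word tidy.

Comparing widths shows that the descents of $\hat w$ are those of $w$, with one exception. The exception is when both boxes are singular and $k'+\mathrm{dom}(h)=k$, and we then say that the boxes *touch*. All these notions are invariant under the *half-turn*, which reverses both the horizontal and the vertical direction.

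**Definition 9 (map).** If $g$ is singular, the first and last inputs and outputs of $\hat g$ are its *outer ports*. An end of a gap that is not an outer port is a *corner*. Form the graph whose vertices are the corners and the singular boxes, and whose edges are the gaps. Its connected components are the *faces*. The *map* of $w$ is its port graph together with the partition of these vertices into faces.

A corner lies between two neighbouring ports of a box, or on the boundary. So the set of corners depends only on the port graph of $w$.

**Lemma 10.** *Block exchanges preserve the map.*

*Proof.* Consider a simple exchange. If the boxes do not touch, it lifts to $\hat w$ and preserves the port graph of $\hat w$. If they touch, a gap joins them both before and after the exchange. Contracting this edge gives the same graph in both cases. ∎

**Definition 11 (ear).** The *upper path* of a proper state starts with its first output. While the current wire is the first input of a regular box, the path continues with the first output of that box. The state is an *ear* unless the path ends at the first input of an effect. Symmetrically, the *lower path* of a proper effect runs backwards from its last input, through last outputs and last inputs of regular boxes. The effect is an *ear* unless this path ends at the last output of a state.

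**Lemma 12.** *Let $s$ be a proper state in a tidy word. Among the layers strictly between $s$ and the end of its upper path, those above the path come first. One block exchange, the* slide *of $s$, moves $s$ after them. Afterwards, the first gap leaving $s$ runs along the whole path. The slide changes no wire of $\hat w$ except the gap entering $s$, the first gap leaving $s$, and the gap just above the end of the path.*

*Proof.* Let $g$ be one of these layers that is not above the path, and let $j$ be the position of the path at $g$. Either $g$ is a regular box on the path and has upper width $j-1$, or it has upper width at least $j$. If the next layer $h$ were above the path, it would satisfy $k'+\mathrm{dom}(h)\le j-1$. This would be a descent between boxes that do not touch, contradicting tidiness.

So the layers above the path form a factor $X$ just after $s$, and $X$ acts on the wires above $s$. Exchanging $s$ with $X$ only moves $s$ from the beginning to the end of the sequence of gaps along the lower side of $X$. The remaining layers do not meet the gap just above the path. ∎

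The half-turn of this lemma defines the slide of a proper effect.

**Lemma 13.** *In a word without ears, the proper states and effects form pairs $(s,f)$ such that the upper path of $s$ ends at $f$ and the lower path of $f$ ends at $s$.*

*Proof.* Paths can be retraced from their ends. So the upper paths inject the proper states into the proper effects, and the lower paths do the converse. Both maps are therefore bijections, and the paths form cycles.

In a cycle, choose a path spanning the fewest layers. Up to a half-turn, it is an upper path $P$ from $s$ to $f$. Let $Q$ be the lower path that joins $f$ to a state $s'$, and let $Q'$ be the lower path that joins $s$ to an effect $f'$. Suppose that $s'\ne s$, so that $f'\neq f$. By minimality, $s'$ comes before $s$ and $f'$ comes after $f$. Thus all three paths are present at every level between $s$ and $f$.

If $Q$ or $Q'$ is strictly above another of these paths at one such level, then it is so at all of them. Indeed, a layer either avoids a lower path or has it as its last input and last output.

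Just after $s$, the path $Q$ is not an output of $s$, so it is strictly above $P$ or strictly below $Q'$. It is not strictly above $P$ just before $f$. Hence $Q'$ is strictly above $Q$ throughout. Just before $f$, the path $Q'$ is not an input of $f$, so it must be strictly above $P$. But it is not strictly above $P$ just after $s$, a contradiction. ∎

**Proposition 14.** *Two words of $n$ layers with the same map are joined by $O(n)$ block exchanges.*

*Proof.* Replace each word $w$ by $w^{1,1}$. The two maps are still equal, and every singular layer now has both widths positive. Simple exchanges preserve this property. Indeed, the upper width of the upper box does not change. That of the lower box is at least as large, and is strictly larger if the upper box is regular. Lower widths are symmetric.

Make both words tidy, using at most $n$ block exchanges on each. We then treat the two words in parallel, keeping them tidy and keeping their maps equal.

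*Absorbing the ears.* Let the state $s$ be an ear, which is a property of the port graph. Slide $s$, and let $e$ be the wire that is now just above $s$. This wire ends at the port or boundary position just above the end of the upper path, so it is the same wire in both words. Replace the layer $L^k_\ell(s)$ by $L^{k-1}_\ell(s')$, where $s'$ is a new regular generator standing for $\mathrm{id}_1\otimes s$.

In the port graph, $s'$ subdivides $e$. In the thickening, the gap entering $s$ is spliced with the last gap leaving $s$. The first gap leaving $s$ becomes a face of its own, which joins a new corner of $s'$ to the corner at the end of the path. The old face loses that corner and $s$, and otherwise stays connected. So the new map depends only on the old one.

Identifying $s'$ with $s$, we have changed $O(1)$ ports and wires of the thickening. By Lemma 7, $O(1)$ block exchanges restore tidiness. Effects are absorbed symmetrically. After at most $n$ absorptions, no ear remains.

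*Closing the islands.* An *island* is a scalar or a pair $(s,f)$ as in Lemma 13. For each such pair, slide $s$ and then $f$, restoring tidiness after each slide by Lemma 7. The first and last gaps leaving $s$ now go directly to $f$. The second slide does not affect the first of these gaps. The slides of other pairs affect neither, since they only change gaps with an end at those pairs. This stage takes $O(n)$ block exchanges.

*Ordering the islands.* Each island now has one entering gap and one leaving gap in its face. Each corner meets one gap, and gaps go forward in time. So each face is a chain that runs from a corner through some islands to another corner. As the maps agree, the port graphs of the two thickenings differ only in the order of the islands along each face.

No layer between $s$ and $f$ is above the upper path. Otherwise, by Lemma 12, the layer following $s$ would be above it, and by tidiness it would touch $s$. It would then consume the first gap leaving $s$, which goes to $f$. Symmetrically, no layer between them is below the lower path. So each island spans a factor $I^{k,\ell}$ with $I:0\to0$.

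In the thickening, the only output of the last box of an island is the only input of the first box of the next island on its face. These two boxes are thus consecutive for $\prec$. Hence the islands of a face form a factor $(I_1\cdots I_r)^{k,\ell}$. Two consecutive words of type $0\to0$ can be swapped by a block exchange, so $r$ block exchanges put the $I_j$ in any order. The other faces are unaffected. The word stays tidy, because each $I_j$ begins with a state and ends with an effect at the same position.

After at most $n$ further block exchanges, the two thickenings are sorted and have the same port graph. By Lemma 6(a), they are equal.

Finally, expand the new generators throughout. Block exchanges remain block exchanges, and absorptions become equalities. A block exchange of a word $w^{1,1}$ comes from a block exchange of $w$, so the two added wires can be removed. ∎

This gives the upper bound for all free PROs.

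**Theorem 15.** *For every $\Sigma$, two equivalent PRO terms of size at most $n$ are joined by $O(n\log n)$ steps. The constant is absolute.*

*Proof.* Their flattenings are joined by block exchanges, so they have the same map by Lemma 10. Apply Proposition 14, Lemma 4 with $\mathcal E=\varnothing$, and Lemma 2. ∎

## 4 Term Rewriting in a PROP of Bounded Arity

In this section, terms may contain swaps and $\Sigma$ has bounded arity. Constants depend only on the arity bound. We describe a diagram by an order on its boxes and an order on its wires, and show that both orders can be changed cheaply.

### 4.1 Cabled Graphs and Layouts

A term may have far more wires than symbols, so we group wires. A *cabled graph* is a port graph whose wires are partitioned into *cables*. A cable is either a single wire, or a sequence of wires that meet no box and are consecutive, in the same order, among the inputs and among the outputs. The *size* of a cabled graph is its number of boxes and cables. A *schedule* is a topological order of its boxes.

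Fix a total order $<$ on the cables. A set $P$ of cables stands for its increasing list and, when used as an index, for its total number of wires. For a cable $x\notin P$, let
$$\mathrm{ins}(x,P)=\sigma_{x,P_{<x}}\otimes\mathrm{id}_{P_{>x}}\;:\;xP\to P\cup\{x\}.$$
A list of cables is inserted by
$$\mathrm{In}([\,],P)=\mathrm{id}_P,\qquad \mathrm{In}(x\vec y,P)=(\mathrm{id}_x\otimes\mathrm{In}(\vec y,P));\mathrm{ins}(x,P\cup\vec y).$$
The term $\mathrm{Out}(\vec x,P)$ is the mirror image of $\mathrm{In}(\vec x,P)$, obtained by reversing the sequential compositions and inverting the swaps.

**Definition 16 (layout).** Let $g$ be a box with inputs $\vec x$ and outputs $\vec y$, and let $P$ be the set of cables that pass by it. Its *gate* is
$$\mathrm{Gate}(g,P)=\mathrm{Out}(\vec x,P);(g\otimes\mathrm{id}_P);\mathrm{In}(\vec y,P).$$
For a cabled graph $G$ with a schedule $\alpha$, let $C(G,\alpha,<)$ be the composite of the gates in the order $\alpha$, or an identity if there is no box. If $G$ has inputs $\vec a$ and outputs $\vec b$, its *layout* is
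$$T(G,\alpha,<)=\mathrm{In}(\vec a,\varnothing);C(G,\alpha,<);\mathrm{Out}(\vec b,\varnothing).$$

The layout has the port graph of $G$, and its size is linear in that of $G$. Lemma 1 gives three facts.

- **(F1)** For a list of $r$ cables, $\mathrm{In}$ and $\mathrm{Out}$ cancel, in either order, in $O(r+1)$ steps.
- **(F2)** If the cables of $B$ are greater than those of $P$ and of $g$, then $\mathrm{Gate}(g,P\cup B)\approx\mathrm{Gate}(g,P)\otimes\mathrm{id}_B$. If they are smaller, then $\mathrm{Gate}(g,P\cup B)\approx\mathrm{id}_B\otimes\mathrm{Gate}(g,P)$.
- **(F3)** Splitting a cable in two, with the parts consecutive for $<$, changes the layout by $O(1)$ steps. Indeed, only the insertion and the extraction of that cable are affected.

### 4.2 Short Derivations

**Lemma 17.** *If $G$ has size $n$, then $T(G,\alpha,<)$ and $T(G,\alpha,<')$ are joined by $O(n\log^2n)$ steps.*

*Proof.* By radix sort, $<'$ is obtained from $<$ by $O(\log n)$ stable partitions. It therefore suffices to give $O(n\log n)$ steps in the following case: the cables are coloured 0 or 1, and $<'$ puts colour 0 first while agreeing with $<$ on each colour. Primed terms refer to $<'$.

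Fix a balanced binary tree of intervals of $<$, with single cables as leaves. For an interval $I$ of the tree and a set $P$, we define a term $U_I(P)$ that permutes $P\cap I$ from the order $<$ to the order $<'$. At a leaf, it is an identity. If $I$ has halves $J<K$, then
$$U_I(P)=(U_J(P)\otimes U_K(P));S_I(P),\qquad S_I(P)=\mathrm{id}_{J_0}\otimes\sigma_{J_1,K_0}\otimes\mathrm{id}_{K_1},$$
where $J_c$ and $K_c$ are the cables of colour $c$ in $P\cap J$ and $P\cap K$. We claim that, for $x\in I\setminus P$, the equality
$$\mathrm{ins}(x,P\cap I);U_I(P\cup\{x\})=(\mathrm{id}_x\otimes U_I(P));\mathrm{ins}'(x,P\cap I)\tag{$*$}$$
has a derivation of length $O(1+\mathrm{height}(I))$.

This is clear at a leaf. Suppose that $x\in K$. Then
$$\mathrm{ins}(x,P\cap I)\approx(\sigma_{x,P\cap J}\otimes\mathrm{id});(\mathrm{id}\otimes\mathrm{ins}(x,P\cap K)).$$
Apply interchange, then the induction hypothesis for $K$, then naturality of the swap. The left side of $(*)$ becomes
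$$(\mathrm{id}_x\otimes U_J(P)\otimes U_K(P));(\sigma_{x,P\cap J}\otimes\mathrm{id});(\mathrm{id}\otimes\mathrm{ins}'(x,P\cap K));S_I(P\cup\{x\}).$$
The last three factors permute at most six registers, in the same way as $(\mathrm{id}_x\otimes S_I(P));\mathrm{ins}'(x,P\cap I)$. Lemma 1 finishes this case. The case $x\in J$ is similar, with no initial swap. In both cases we make one recursive call and $O(1)$ other steps, which proves the claim.

Write $U$ for the term at the root. Iterating $(*)$ over a list $\vec x$ of $r$ cables, and then using (F1), we obtain
$$\mathrm{In}(\vec x,P);U(P\cup\vec x)=(\mathrm{id}\otimes U(P));\mathrm{In}'(\vec x,P),$$
$$\mathrm{Out}(\vec x,P);(\mathrm{id}\otimes U(P))=U(P\cup\vec x);\mathrm{Out}'(\vec x,P),$$
each in $O((r+1)\log n)$ steps. Moreover, $\mathrm{id}\otimes U(P)$ passes $g\otimes\mathrm{id}_P$ in $O(1)$ steps.

All indices of $U(\varnothing)$ are zero, so this term is $O(n)$ steps away from $\mathrm{id}_0$. Create it at the end of $T(G,\alpha,<)$, move it to the beginning, and erase it. What remains is $T(G,\alpha,<')$. Each cable is inserted once and extracted once, so the cost is $O(n\log n)$. ∎

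**Lemma 18.** *If $G$ has size $n$, then $C(G,\alpha,<)$ and $C(G,\beta,<)$ are joined by $O(n\log^3n)$ steps.*

*Proof.* By (F1), $C$ is $O(n)$ steps away from $\mathrm{Out}(\vec a,\varnothing);T;\mathrm{In}(\vec b,\varnothing)$. So Lemma 17 lets us replace $<$ by any other order, at an additional cost of $O(n\log^2n)$. Putting last the cables that meet no box, we can factor them out by (F2). We may thus assume that there are none, and that there are at least two boxes.

Let $G_1$ consist of the first half of the boxes for $\beta$, together with the cables that they meet. Define $G_2$ likewise from the other half. Let $A$ be the set of cables only in $G_1$, $M$ the set of cables from $G_1$ to $G_2$, and $B$ the set of cables only in $G_2$. Choose an order with $A<M<B$, in which the cables of $M$ created later in $\alpha$ are smaller. We claim that, for $\gamma=\alpha$ and for $\gamma=\beta$,
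$$C(G,\gamma,<)=(C(G_1,\gamma,<)\otimes\mathrm{id});(\mathrm{id}\otimes C(G_2,\gamma,<))$$
has a derivation of length $O(n)$. For $\beta$, this follows from (F2).

For $\alpha$, process the gates in order. Keep the processed prefix in the form $(X\otimes\mathrm{id});(\mathrm{id}\otimes Y)$, where $X$ passes to $Y$ all the cables of $M$ created so far. There are two cases.

- By (F2), a gate of $G_2$ can be written $\mathrm{id}\otimes H$, where the identity covers the current cables of $A$. Replace $Y$ by $Y;H$.
- By (F2) and the order on $M$, a gate of $G_1$ can be written $H\otimes\mathrm{id}$. Here $H$ acts on the current cables of $A$, and its last outputs are the new cables $M'\subseteq M$. By interchange, replace $X$ by $X;(H\otimes\mathrm{id})$ and $Y$ by $\mathrm{id}_{M'}\otimes Y$.

Each gate costs $O(1)$. At the end, push the accumulated identities down $Y$ as in Lemma 2, and absorb them in the gates by (F2). This proves the claim.

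We conclude by recursion on $G_1$ and $G_2$. The recursion has depth $O(\log n)$, and the graphs at each depth have total size $O(n)$. ∎

It remains to reach a layout from a word $w$ of $m\ge1$ layers. A layer divides its input wires into registers: the upper wires, the lower wires, and either the inputs of its generator or the two sides of its swap. Call two neighbouring inputs of $w$ *tied* if they meet no box and lie in a common register at every layer. Tied wires remain neighbours. Let $G(w)$ be the port graph of $w$ in which the maximal sequences of tied wires are grouped into cables. Each layer breaks $O(1)$ ties, so $G(w)$ has size $O(m)$. Let $\alpha_w$ be the order of the boxes in $w$.

**Lemma 19.** *For every order $<$, the terms $w$ and $T(G(w),\alpha_w,<)$ are joined by $O(m\log^3m)$ steps.*

*Proof.* For $m=1$, apply Lemma 1. Otherwise cut $w$ into halves $w_1w_2$, and rewrite each half recursively into a layout. The cables of $G(w)$ induce a refinement of those of $G(w_i)$ with $O(m)$ parts. Pass to this refinement by (F3), and then to the restriction of $<$ by Lemma 17. Finally, cancel the $\mathrm{Out}$ and the $\mathrm{In}$ in the middle by (F1). The cost satisfies $c(m)\le c(\lfloor m/2\rfloor)+c(\lceil m/2\rceil)+O(m\log^2m)$. ∎

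Together, the three lemmas give the upper bound for PROPs.

**Theorem 20.** *Let $\Sigma$ have bounded arity. Two PROP terms of size at most $n$ with the same port graph, and in particular two equivalent such terms, are joined by $O(n\log^3n)$ steps.*

*Proof.* Flatten both terms and apply Lemma 19. An empty word is $O(1)$ steps from a layout. A cable of several wires is an interval of the inputs, so the two partitions into cables have a common refinement of size $O(n)$. Pass to it by (F3), and then apply Lemmas 17 and 18. ∎

## 5 Lower Bounds for Free PROs and PROPs

We now show that a logarithmic factor is unavoidable, by counting derivations. The *skeleton* of a term is its syntax tree with the indices and the generator names erased. A *script* is a sequence of pairs, each consisting of an oriented coherence equation and a position. The next lemma is the encoding of Sleator, Tarjan and Thurston [13], transposed to terms.

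**Lemma 21.** *There is a constant $c$ such that, for each skeleton of size $n$ and each $m$, there is a set of at most $c^{n+m}$ scripts with the following property. If $t$ has this skeleton and at most $m$ steps join $t$ to $t'$, then some derivation from $t$ to $t'$ follows one of these scripts.*

*Proof.* Put a token on each node. A step consumes the tokens at all positions of its left pattern, including the positions of variables. It puts new tokens at all positions of its right pattern. The other tokens travel with their nodes. Label each token by the oriented equation and the pattern position that consume it, or by a blank if it is never consumed. Call a node *ready* if it is the root of a left pattern whose tokens all carry the corresponding labels. The first step of the derivation takes place at a ready node.

The tokens of a ready pattern are all consumed by the same step. Indeed, a parent and a child in the pattern remain parent and child while both survive. By their labels, whichever is consumed first takes the other with it.

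This step can be moved to the front of the derivation. Its left pattern is disjoint from the right pattern of the preceding step, so the two are parallel or one lies strictly below a variable of the other. The two steps commute, because the equations are linear and preserve types.

We may therefore assume that every step takes place at the first ready node in preorder. The script is then determined by the skeleton and by the labels of the tokens in order of creation. These labels form a string of length $n+O(m)$ over a fixed alphabet. ∎

A script does not determine the indices that occur in a derivation. For permutations, we deal with this by a convexity argument, in the spirit of lower bounds for linear decision trees [8].

**Theorem 22.** *In every free PROP, and in every free PRO with a non-scalar generator, there are equivalent terms of size $O(n)$ that cannot be joined by fewer than $\Omega(n\log n)$ steps.*

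*Proof.* For the permutations $\pi$ of $\{1,\dots,n\}$, we give equivalent terms $t_\pi$ with a common skeleton of size $O(n)$. We show that derivations from distinct $t_\pi$ to $t_{\mathrm{id}}$ have distinct scripts. If all of them could be taken of length at most $m$, Lemma 21 would give $n!\le c^{O(n)+m}$, and the bound follows.

For a PRO with a non-scalar generator $g$, let $t_\pi$ be the word that performs the $n$ boxes of $g\otimes\dots\otimes g$ in the order $\pi$. Each box is attached to the boundary. So a derivation to $t_{\mathrm{id}}$ sends the $i$-th box to the $\pi(i)$-th, and this bijection is determined by the script.

For a PROP, let the $i$-th layer of $t_\pi$ be $L^{4\pi(i)}_{4(n-\pi(i))}(\sigma_{1,1})$. No generator can appear in a derivation from $t_\pi$. Suppose that derivations from $t_\pi$ and $t_\rho$ to $t_{\mathrm{id}}$ follow the same script, and add their indices node by node. In the absence of generators, being well typed and being an instance of an equation are homogeneous linear conditions on the indices. So the sum is again a derivation.

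The sum starts with the word whose $i$-th layer is $\sigma_{2,2}$ at upper width $4(\pi(i)+\rho(i))$. It ends with the word whose $i$-th layer is $\sigma_{2,2}$ at upper width $8i$. Any two of these swaps have equal or disjoint supports, and both words denote the same permutation. Hence the numbers $\pi(i)+\rho(i)$ are $2,4,\dots,2n$ in some order. Therefore
$$\sum_i(\pi(i)-\rho(i))^2=4\sum_i i^2-\sum_i(\pi(i)+\rho(i))^2=0,$$
so $\pi=\rho$. ∎

## 6 Term Rewriting with Equations

In this section we fix a finite set $\mathcal E$ of equations, on which constants may depend. A proof on diagrams deforms the current diagram before each use of an equation. We ask whether the cost of these deformations can be amortized along the proof.

### 6.1 Upper Bounds

For the PROs considered in [4], the answer is positive.

**Theorem 23.** *Suppose that $\Sigma$ has no state, or has no effect. If two PRO terms of size at most $n$ have a proof of diagrammatic length $m$, then they have a proof of length $O((n+m)\log(n+m))$.*

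*Proof.* Up to a half-turn, $\Sigma$ has no state. Every term of the given proof has $O(n+m)$ boxes. By Lemma 6, it has a unique sorted word, which coherence steps do not change. The flattenings of the two end terms are sorted by $O(n)$ block exchanges.

Consider an $\mathcal E$-step from $K[L]$ to $K[R]$. If $\mathrm{dom}(L)=0$, then neither side has a box and the sorted word does not change. Otherwise, regard the hole as a generator, and let $w$ be the sorted word of $K$. Substituting $\flat(L)$ and $\flat(R)$ for the hole gives words $w_L$ and $w_R$. By Lemma 7, these are $O(1)$ block exchanges away from the sorted words of $K[L]$ and $K[R]$. They differ from each other by one replacement. Lemma 4 now applies with $q=O(n+m)$. ∎

In the other cases, we can treat each deformation separately.

**Proposition 24.** *Let two terms of size at most $n$ have a proof of diagrammatic length $m$, and put $N=n+m$. In a PRO, they have a proof of length $O((m+1)N\log N)$. In a PROP of bounded arity, they have one of length $O((m+1)N\log^3N)$.*

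*Proof.* Each $\mathcal E$-step changes $O(1)$ boxes and wires. So its context, with the hole regarded as a box, has $O(N)$ boxes and can be grouped into $O(N)$ cables. Replace each context by its flattening in a PRO, and by a layout in a PROP. Then apply Theorem 15 or Theorem 20 to each of the $m+1$ deformations. ∎

### 6.2 Quadratic Separations

This simple method is close to optimal in the worst case. For PROs, we use a spiral, as in [7], and force it to be turned inside out repeatedly.

**Theorem 25.** *There is a PRO with seven generators and two equations in which, for every $n\ge 1$, two terms of size $O(n)$ have a proof of diagrammatic length $2n$, but no proof of length less than $(2n-1)(n-1)$.*

*Proof.* Take generators $p,a,b:1\to1$, $g:0\to1$, $h:1\to0$, $\eta:0\to2$ and $\varepsilon:2\to0$, with the equations
$$(p;a)\otimes g=(a;p)\otimes g,\qquad (p;b)\otimes h=(b;p)\otimes h.$$
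For $u:0\to1$ and $v:1\to0$, put
$$R(u)=\eta;(\mathrm{id}_1\otimes((u\otimes\mathrm{id}_1);\varepsilon)),\qquad R'(v)=(\mathrm{id}_1\otimes(\eta;(v\otimes\mathrm{id}_1)));\varepsilon.$$
Both $R(u);v$ and $u;R'(v)$ are equivalent to $\eta;(\mathrm{id}_1\otimes u\otimes\mathrm{id}_1);(v\otimes\varepsilon)$. So the spiral $S=R^n(g);h$ is equivalent to $g;R'^n(h)$. Alternating between these two forms gives a proof of diagrammatic length $2n$ of
$$(p;(a;b)^n)\otimes S=((a;b)^n;p)\otimes S.$$

The spiral is a path from $g$ to $h$. Give each of its wires the weight $+1$ or $-1$, according to whether the path runs through it forwards or backwards. The other wires have weight 0. Every box except $g$ and $h$ has the same total weight on its inputs and on its outputs. In the flattening of a term, let $F_g$ and $F_h$ be the total weights of the wires above $g$ and above $h$. Let $\chi$ be 1 if $h$ comes before $g$, and 0 otherwise.

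These three numbers are unchanged by $\mathcal E$-steps, and by all simple exchanges except that of $g$ with $h$. Moving $h$ before $g$ increases $\chi$ by 1 and decreases one of $F_g,F_h$ by 1. So $F_g+F_h+\chi$ keeps its initial value $n$. Moreover, a step changes $F_g$ by at most 1, since it amounts to at most one block exchange.

In any proof, $p$ passes the $2n$ boxes $a,b,a,b,\dots$ for the first time in this order. The spiral is connected, so it stays below the line that carries $p$. When $p$ passes an $a$, the box $g$ is next to this line, and so $F_g=0$. When $p$ passes a $b$, we have $F_h=0$, and so $F_g\ge n-1$. At least $n-1$ steps therefore separate consecutive first passages. ∎

When swaps are available, a separation needs neither states nor effects.

**Theorem 26.** *There is a state-and-effect-free PROP with seven generators and one equation in which, for every $n=2^d$ with $d\ge2$, two terms of size $O(n)$ have a proof of diagrammatic length $n$, while all their proofs have length $\Omega(n^2/\log n)$.*

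*Proof.* Take generators $x,b:1\to1$, $p,q,\delta:1\to2$, $\mu:2\to1$ and $a:3\to1$, with the equation
$$\big((p\otimes\mathrm{id}_1\otimes q);(\mathrm{id}_1\otimes a\otimes\mathrm{id}_1)\big)\otimes b=\big((q\otimes\mathrm{id}_1\otimes p);(\mathrm{id}_1\otimes a\otimes\mathrm{id}_1)\big)\otimes b.$$

*The diagram.* For $1\le j\le n$, let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. We first build an acyclic directed graph. Its vertices are $x_z$ for $z\in\{0,1\}^d$, $y^-$ and $y^+$ for the binary strings $y$ of length 1 to $d$, $b_i$ and $o_i$ for $1\le i\le d$, and $a_j$ for $1\le j\le n$. It has the following $O(n)$ edges:

- $z^-\to x_z\to z^+$ for each $z$;
- $y^-\to(yc)^-$ and $(yc)^+\to y^+$ for each bit $c$ and each $y$ shorter than $d$;
- $b_i\to y^-$ for each $y$ of length $i$ that ends in 1;
- $y^+\to o_i$ for each $y$ of length $i$ that ends in 0;
- $o_{i(j)}\to a_j$ for each $j$.

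Then $b_i$ reaches $x_z$ exactly when $z_i=1$, and $x_z$ reaches $a_j$ exactly when $z_{i(j)}=0$. Hence $b_i$ reaches $a_j$ exactly when $i\ne i(j)$.

Turn this graph into a port graph. At each vertex, merge the incoming edges by a tree of boxes $\mu$, and produce the outgoing edges by a tree of boxes $\delta$. Between the two trees, place a box $x$ at $x_z$ and a box $b$ at $b_i$. Each $a_j$ becomes a box $a$, entered through its middle input. Add boxes $c_0,\dots,c_n$ of type $1\to2$. The first input of $a_j$ is the second output of $c_{j-1}$, and its third input is the first output of $c_j$. Connect all remaining ports to the boundary.

Let $G_j$ be this port graph with $c_j$ labelled $p$ and all other $c_k$ labelled $q$. Our two terms are layouts of $G_0$ and $G_n$.

*The short proof.* No directed path leaves the set $\{c_{j-1},c_j,a_j,b_{i(j)}\}$ and returns to it. Replacing these four boxes by a hole therefore gives an acyclic port graph, whose layout is a context. So, up to coherence, one $\mathcal E$-step leads from $G_{j-1}$ to $G_j$.

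*The lower bound.* Read the boxes of a term from left to right in its syntax tree. This is a topological order of its port graph. Every term in a proof has some port graph $G_j$. Every $\mathcal E$-step moves the label $p$ between some $c_{j-1}$ and $c_j$, using $a_j$ and some $b_i$. At that moment $a_j$ is read before $b_i$, which forces $i=i(j)$. Consequently, all the $x_z$ with $z_{i(j)}=0$ are then read before all those with $z_{i(j)}=1$.

Consider the moments at which $p$ first reaches $c_1,\dots,c_n$, and form $\lfloor n/d\rfloor$ disjoint groups of $d$ consecutive moments. Within a group, the sequence of the boxes $x_z$ is split in two by each of the $d$ coordinates in turn. At the first moment of the group, this sequence has $n-1$ pairs of neighbours. The members of a pair differ in some coordinate. So a pair that remains adjacent throughout the group must be the unique pair that straddles one of the $d$ splits. At least $n-1-d$ pairs are therefore broken during the group.

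Only equation (6) changes the sequence, and it swaps two adjacent blocks. As in sorting by transpositions [1], this breaks at most three pairs. The proof thus has at least $\lfloor n/d\rfloor(n-1-d)/3$ steps. ∎

Both arguments count only applications of interchange. The separations therefore remain true if all the other coherence equations are free of charge.

## 7 Conclusion

We have shown that diagrammatic equivalence has quasi-linear derivations in every free PRO, and in every free PROP of bounded arity. For PROs with a non-scalar generator, the worst case is exactly $\Theta(n\log n)$. When finitely many equations are added, term rewriting simulates diagram rewriting with logarithmic overhead in PROs without states or without effects. In general PROs and in PROPs, the loss can be quadratic up to logarithmic factors.

The exact order for free PROPs remains open, between $n\log n$ and $n\log^3n$. Our separations also use theories designed for the purpose, and we do not know whether a complete equational theory of quantum circuits exhibits the same gap. Finally, the proofs given here have not been machine-checked. The upper bounds are constructive once the boxes of the two terms have been matched, so they could serve as certificate generators in the pipeline proposed in [4].
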